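# A polynomial algorithm for unsplittable non-additive design of bi-directed networks with module limits, symmetric costs and a fixed number of commodities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Capacitated network design; Set functions; Unsplittable flow; Disjoint paths; Dynamic programming

## Abstract

The Unsplittable Non-Additive Capacitated Network Design problem asks for one path per commodity in a bi-directed network, and for a packing of the commodities on each arc into a limited number of modules, at minimum cost. We prove that it can be solved exactly in polynomial time for every fixed number of commodities, provided that the module prices on opposite arcs agree up to a fixed factor. This follows from a theorem on routing with monotone set functions as link costs. The functions may vary from link to link and may take infinite values. We only require that a link can carry any one commodity in each direction, at a cost within a fixed factor of its cheapest use. The theorem also gives a polynomial algorithm for a fixed number of arc-disjoint paths of minimum total length in a bi-directed network with symmetric lengths.

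## 1. Introduction

Capacitated network design consists in buying capacity on the links of a network so that given commodities can be routed as cheaply as possible. Many exact methods for it rely on Branch-and-Cut, with inequalities derived from the polyhedron of a single arc [2–4].

Benhamiche, Mahjoub, Perrot and Uchoa [1] introduced a variant from optical networks, the *Unsplittable Non-Additive Capacitated Network Design* (UNACND) problem. Each commodity follows one path and occupies one module on each arc of that path, and each arc offers a limited number of modules. They observed that this problem and several related ones differ only in the set function that counts the modules needed on an arc. They also proved the problem NP-hard on a single arc, by a reduction from bin packing.

That reduction needs many commodities, and it says nothing about the difficulty caused by the network. The purpose of this paper is to decide whether the problem remains hard when the number $k$ of commodities is fixed and the network is arbitrary.

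Several neighbouring questions have been answered for fixed $k$. Without capacities, Feldman and Ruhl [5] solve the design problem in any digraph. With capacities, feasibility in a digraph is NP-complete for two commodities [6]. Feasibility is polynomial for disjoint paths in undirected graphs [7] and in symmetric digraphs [9]. Kleinberg [8] studies feasibility for unsplittable flows and half-disjoint paths, using grids as crossbars. Disjoint paths that must each be shortest can be found in polynomial time, in undirected graphs [10] and in digraphs with positive lengths [11].

Minimizing cost under capacity constraints has proved harder. Björklund and Husfeldt [12] minimize the total length of two disjoint paths in an undirected graph. Very recently, Zhao and Xiao [13] did so for every fixed $k$, and theirs is the closest earlier result. They keep one cheapest partial solution for each size, flow balance and distance-defined region, and they extract a grid from short connections between optimal paths. We borrow both ideas. In their problem, however, links are never shared and all paths pay the same price. In network design, passing a stretch of path from one commodity to another may destroy a packing, and removing a commodity from a shared module may save nothing.

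**Our contribution.** We show that UNACND, with its module limits, is polynomially solvable for fixed $k$ when opposite arcs have prices within a fixed factor. We know of no earlier result of this kind for the problem. The proof uses very little about bin packing. It applies to all monotone link costs under which one commodity in each direction is always allowed, at a cost within a fixed factor of the cheapest use of the link. Larger sets of commodities may be arbitrarily expensive or forbidden.

There are three ingredients. The first is a rerouting theorem in which every commodity keeps only parts of its own path and otherwise uses a cheap subgraph. The second is a polynomial family of regions, namely the balls in the residual networks of small flows. The third is a dynamic program that builds optimal subpaths scale by scale from overlapping regions. The degree of the resulting polynomial is very large. Undirected links with room for only one commodity fall outside our hypothesis, so our theorem does not contain that of [13].

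Section 2 defines the problem and states the result for it. Section 3 states the general theorem, and Section 4 applies it to the Bin Packing function and to other models. Section 5 proves the rerouting theorem. Section 6 presents the algorithm, and Section 7 concludes.

## 2. The unsplittable non-additive capacitated network design problem

Let $G=(V,A)$ be a bi-directed graph with $n$ nodes. Its arcs come in opposite pairs $e^+,e^-$, and each pair is a *link* $e\in E$. Let $K$ be a set of $k$ commodities. Commodity $i$ has an origin $o_i$, a destination $d_i\neq o_i$ and a demand $D^i$ with $0<D^i\le C$, where $C$ is the capacity of a module. Arc $a$ offers $W_a\ge1$ modules, at a price $\kappa_a\in\mathbb Z_+$ each. In [1], all the $W_a$ are equal.

For $S\subseteq K$, let $BP(S)$ be the least number of bins of capacity $C$ that hold the demands of $S$. The UNACND problem is to choose a directed $o_i$–$d_i$ path for each $i$. If $S_a$ is the set of commodities using arc $a$, we require $BP(S_a)\le W_a$ for all $a$, and we minimize $\sum_a\kappa_aBP(S_a)$.

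**Theorem 1.** *Fix integers $k,\rho\ge1$. The UNACND problem can be solved in deterministic polynomial time on instances with $k$ commodities in which $\kappa_{(u,v)}\le\rho\,\kappa_{(v,u)}$ for every arc $(u,v)$.*

Two standard reductions explain the hypotheses.

**Proposition 1.** *Let $W_a=1$ for all $a$ and $D^i=C$ for all $i$.*

*(i) With unrestricted prices, the problem is NP-hard for $k=2$.*

*(ii) With equal prices on opposite arcs, it is W[1]-hard with parameter $k$.*

**Proof.** The feasible solutions are the systems of arc-disjoint paths.

(i) Take an instance of the NP-complete problem of finding two arc-disjoint paths in a digraph [6]. Give its arcs price 1, and add the missing opposite arcs at price $2n$. The paths exist if and only if some solution costs less than $2n$.

(ii) Finding $k$ arc-disjoint paths in an acyclic digraph is W[1]-hard [17]. Number the nodes in topological order. Give each arc $(u,v)$, and an added opposite arc, price $v-u$. A solution costs $\sum_i(d_i-o_i)$ if it uses only original arcs, and more otherwise. □

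## 3. Set function routing

Paths are simple. A path with one node is *trivial*. An *assignment* is a set $x\subseteq A\times K$, and we write $x_a=\{i:(a,i)\in x\}$. It is a *routing* if the arcs assigned to each commodity $i$ form a directed $o_i$–$d_i$ path.

Each link has a function $g_e:2^K\times2^K\to\mathbb Z_+\cup\{\infty\}$, given as a table. The cost of an assignment is
$$g(x)=\sum_{e\in E}g_e(x_{e^+},x_{e^-}).$$

**Definition 1.** The function $g_e$ is *$\gamma$-admissible* if there is an integer $c_e\ge0$ such that

(i) $g_e(\emptyset,\emptyset)=0$, and $g_e$ is nondecreasing in both arguments;

(ii) $g_e(S,T)\ge c_e$ whenever $S\cup T\ne\emptyset$;

(iii) $g_e(S,T)\le\gamma c_e$ whenever $|S|\le1$ and $|T|\le1$.

A suitable $c_e$ can be read from the table, as the least value on the pairs in (ii). We call $c_e$ the *length* of $e$, and write $c(\cdot)$ for total length.

**Theorem 2.** *Fix integers $k,\gamma\ge1$. There is a deterministic polynomial-time algorithm which, given a bi-directed graph with $k$ commodities and $\gamma$-admissible link functions, finds a routing of minimum cost or reports that no routing has finite cost.*

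### 3.1. Normalization

Number the elements of $A\times K$ from 1 to $M$. Multiply every $g_e$ and $c_e$ by $M2^{M+1}$. Then charge an extra $2^M+2^{j-1}$ for using element $j$, and add $2^M$ to every $c_e$. The extra charges total less than $M2^{M+1}$, so an optimal routing for the new costs is optimal for the old ones. The new functions are $\max(\gamma,4)$-admissible. The extra charges also have distinct subset sums.

We may therefore assume that $c_e\ge1$ for all $e$, and that different assignments of finite cost have different costs. In the analysis we assume that a routing of finite cost exists. We denote the optimal routing by $x^*$ and its paths by $P_i$, $i\in K$.

### 3.2. An exchange property

The *balance* $b(x)$ of an assignment records the net outflow of every commodity at every node. An assignment is *inside* $U\subseteq V$ if all its arcs have both ends in $U$. Let $x^*[U]$ be the part of $x^*$ inside $U$.

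**Lemma 1.** *The assignment $x^*[U]$ is the unique cheapest assignment inside $U$ with balance $b(x^*[U])$.*

**Proof.** Suppose that $x$ is a cheaper one. The assignments $x$ and $x^*\setminus x^*[U]$ use disjoint sets of links, so their union costs less than $x^*$. The union has the balance of $x^*$, and hence contains a routing. By monotonicity this routing is cheaper than $x^*$, a contradiction. Ties are excluded by the normalization. □

## 4. Application to the Bin Packing function

**Proof of Theorem 1, assuming Theorem 2.** Let
$$g_e(S,T)=\kappa_{e^+}BP(S)+\kappa_{e^-}BP(T)$$
if $BP(S)\le W_{e^+}$ and $BP(T)\le W_{e^-}$, and let $g_e(S,T)=\infty$ otherwise. For fixed $k$, these tables are computed by enumerating partitions. Since one commodity fits in one module, $g_e$ is $(1+\rho)$-admissible with $c_e=\min(\kappa_{e^+},\kappa_{e^-})$. □

**Corollary 1.** *For every fixed $k$, the following problems are polynomially solvable.*

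*(i) UNACND with equal prices on opposite arcs, where $BP$ is replaced on each arc by any given nondecreasing function $f_a:2^K\to\mathbb Z_+$ with $f_a(\emptyset)=0$ and $f_a(\{i\})=1$ for all $i$.*

*(ii) Undirected UNACND, where both directions share the modules of a link, provided that each link offers at least two modules.*

*(iii) Minimum-cost unsplittable flow in a bi-directed network with symmetric nonnegative unit costs, provided that every arc capacity is at least the largest demand and that the demands lie within a fixed factor of one another.*

**Proof.** Give infinite cost to the loads that violate a limit or a capacity. The link functions in (i) and (ii) are then 2-admissible. In (iii), let $c_e$ be the unit cost times the smallest demand, and let $\gamma$ be an integer at least twice the demand ratio. □

Case (i) includes the additive packing function and the bin packing function with conflicts, both discussed in [1]. Case (iii), with unit demands and capacities, is the problem of finding $k$ arc-disjoint paths of minimum total length.

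### 4.1. An example

Consider a ladder with $t$ stages. The upper rail and the rungs are free, and each link of the lower rail has price 1. Each arc offers one module, and two commodities of demand $C$ must travel from the left end to the right end. The optimum is $t$, although any two nodes are at distance zero. So ordinary balls cannot split the solution into cheaper parts.

Now send one unit of flow along the upper rail. In the residual network, the distance from the left end grows by one at each stage. Our regions will be balls in residual networks of this kind.

## 5. Structure of optimal routings

We show that the optimal routing cannot have many stretches that are all cheaply and highly connected to one another.

### 5.1. Grids and crossings

A *separation* of an undirected graph $L$ is a pair $(L_1,L_2)$ of edge-disjoint subgraphs with union $L$. Its *order* is $|V(L_1)\cap V(L_2)|$. A *tangle of order $\theta$* is a set $\mathcal T$ of separations of order less than $\theta$ with the following properties:

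- it contains $(L_1,L_2)$ or $(L_2,L_1)$ for each such separation;
- no three first members have union $L$;
- no first member contains all of $V(L)$.

The following theorem is the only deep result we use.

**Theorem 3 (Marx, Seymour and Wollan [14]).** *For all $1\le z\le\ell$ there is a $\theta$ with the following property. Let $\mathcal T$ be a tangle of order at least $\theta$ in $L$, and let $Z$ be a set of $z$ vertices. Suppose that no $(L_1,L_2)\in\mathcal T$ of order less than $z$ has $Z\subseteq V(L_1)$. Then $L$ has an $\ell\times\ell$ grid minor in which each of the first $z$ branch sets of the first column contains a vertex of $Z$.*

From now on, $\ell=4k^2$, and $\theta$ is large enough for all $z\le2k$. We will apply Theorem 3 to a line graph, where a grid minor gives an array of the following kind.

**Lemma 2.** *Let $z\le2k$ be even. Let $T_{r,t}$, for $1\le r\le z$ and $1\le t\le\ell$, be link-disjoint connected subgraphs of a bi-directed graph, such that horizontal and vertical neighbours in the array share a node. Let $u_r$ be a node of $T_{r,1}$. For every partition of $\{1,\dots,z\}$ into ordered pairs $(r,r')$, there are pairwise arc-disjoint directed paths from $u_r$ to $u_{r'}$.*

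**Proof.** Replace each subgraph by a spanning tree, and fix a common node for every two neighbours. Call the first index the *line* and the second the *column*.

We build $z$ tracks from left to right. Track $r$ has its left end at $u_r$. It is directed rightwards if $r$ comes first in its pair, and leftwards otherwise. A track that stays in its line crosses each tree along a tree path. Two tracks will share a tree only when one follows a tree path into a node $w$ and the other follows a tree path out of $w$. Such paths have no arc in common.

Tracks in adjacent lines $r,r'$ can exchange lines within two columns $t,t+1$.

- If they have the same direction, let $w$ be the common node of $T_{r,t}$ and $T_{r',t}$. Each track reaches $w$ in one of these trees and leaves it in the other.
- Otherwise, let $r$ be the line in which the rightward track arrives, and let $w$ be the common node of $T_{r,t}$ and $T_{r,t+1}$. The rightward track passes through $T_{r,t},T_{r,t+1},T_{r',t+1}$. The leftward track passes through $T_{r,t+1},T_{r,t},T_{r',t}$. Both move from their first tree to their second at $w$.

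At most $\binom{2k}{2}$ exchanges bring the two tracks of every pair into adjacent lines. This takes fewer than $\ell$ columns. In the next column, join each pair at the common node of its two trees. We obtain arc-disjoint walks, which contain the required paths. □

### 5.2. Blocks and webs

**Definition 2.** Let $\lambda>0$. Starting at $o_i$, partition the nodes of $P_i$ into consecutive subpaths, each as long as possible subject to having length less than $\lambda$. These are the *$\lambda$-blocks* of $P_i$. Blocks of different commodities count as different, even if they overlap.

Every block of $P_i$ except the last, together with the link that follows it, has length at least $\lambda$. Set
$$p=3\theta+4k\ell,\qquad s=6p,\qquad q=\gamma\bigl(p+2ks(12p+1)\bigr)+2ks+2 .$$

**Definition 3.** A *web at scale $\lambda$* consists of

(i) $p$ link-disjoint nontrivial paths of length at most $\lambda$, called *rows*;

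(ii) $q$ distinct $\lambda$-blocks of one optimal path;

(iii) for each row and each of these blocks, a walk of length at most $12\lambda$ between them, called a *connector*, such that no link lies on more than two connectors of the same row.

Connectors of different rows may overlap arbitrarily. They may also use links that $x^*$ has filled.

**Theorem 4.** *There is no web at any scale.*

**Proof.** Given a web, we construct a routing cheaper than $x^*$.

*Step 1: a cheap subgraph.* Each commodity has two *tails*: $P_i$ read from $o_i$, and $P_i$ read backwards from $d_i$. For each tail, *select* the first $s$ blocks of the web that it meets, or all that it meets if there are fewer. This is well defined because the blocks of the web are node-disjoint. One optimal path meets all of them, so between $s$ and $2ks$ blocks are selected.

Let $F$ be the graph on $V$ formed by the rows, the selected blocks and the connectors of the selected blocks. Then
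$$c(F)\le\bigl(p+2ks(12p+1)\bigr)\lambda. \tag{1}$$

In this proof, $\delta(Y)$ is the set of links of $F$ with exactly one end in $Y$. Call $Y\subseteq V$ *small* if $|\delta(Y)|<p$ and some row is disjoint from $Y$. We need four facts.

(a) *A small set $Y$ meets at most $3|\delta(Y)|$ selected blocks.* Fix a row disjoint from $Y$. A selected block meeting $Y$, together with its connector to this row, contains a link of $\delta(Y)$. Each link lies in at most one block and two of these connectors.

(b) *No small set contains a row.* Otherwise its complement is small too, and (a) leaves room for fewer than $6p=s$ selected blocks.

(c) *If $|\delta(Y)|<p$, then $Y$ or its complement is small.* Indeed, some row has no link in $\delta(Y)$.

(d) *A union of small sets whose cuts have total size less than $p$ is small.* Some row avoids all the cuts, and by (b) it is disjoint from all the sets.

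*Step 2: shortening the tails.* Call a set of nodes *light* if it lies in a small set $Y$ with $|\delta(Y)|<\ell$, and *heavy* otherwise. The *stub* of a tail is its shortest heavy initial segment, or the whole tail if that is light.

A stub without its last node is light. By (a), it meets fewer than $s$ selected blocks. Since the first $s$ blocks met by the tail are selected, it meets fewer than $s$ blocks of the web altogether. The last node adds at most one. Hence
$$\text{no stub meets an unselected block of the web.} \tag{2}$$

*Step 3: a core and paths into it.* We define a set $X$ in one of two ways.

*Case A: some single node $v$ is heavy.* Put $X=\{v\}$.

*Case B: every single node is light.* Each stub is then a union of two light sets. By (d), some small set with a cut of size less than $4k\ell$ contains all the stubs. Among the small sets containing all the stubs, choose $Y_0$ with $|\delta(Y_0)|$ minimum. Put $X=V\setminus Y_0$.

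In both cases, every $Y\subseteq V\setminus X$ that contains a heavy stub satisfies $|\delta(Y)|\ge\ell$. In Case A, a smaller cut would make the stub or $v$ light, by (c). In Case B, $Y\subseteq Y_0$ is disjoint from a row, so a smaller cut would make the stub light.

Give each heavy stub a supply of $2k$ units, which may leave from any of its nodes. Give the links of $F$ capacity 1, and let $X$ be the sink. The total supply is at most $4k^2=\ell$, so the max-flow min-cut theorem shows that all of it can be sent. We obtain a family $\mathcal Q$ of link-disjoint paths in $F$, with $2k$ of them starting on each heavy stub. Each path meets $X$ exactly in its last node. In Case A, trivial paths may occur and are counted with multiplicity.

*Step 4: assigning paths to tails.* We use deferred acceptance [15], in the manner of the rerouting argument of [16]. Each tail walks along its stub. At each node it proposes, in turn, to all paths of $\mathcal Q$ through that node. It starts with the path containing the link it has just traversed, if there is one.

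A path accepts if it is free, or if the proposal is made strictly nearer to its last node than the proposal it currently holds. An accepted tail waits. A displaced tail resumes where it stopped. The process ends when every tail is held or has exhausted its stub.

The *exit* of a held tail is the part of its path in $\mathcal Q$ from the node where the tail waits to $X$. The exits are link-disjoint. Moreover,
$$\text{no link traversed by any tail belongs to an exit.} \tag{3}$$
To see this, suppose that a tail traversed a link $uv$ of $Q\in\mathcal Q$. It proposed to $Q$ at both $u$ and $v$. The node at which $Q$ is held only moves forward, so it ends up at or beyond both of them.

A path that has received a proposal stays held. A tail that ends unheld has therefore met at most $2k-1$ paths of $\mathcal Q$. So its stub is light, and it has traversed its whole path $P_i$. A commodity with an unheld tail will keep its path. Call the other commodities *rerouted*.

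*Step 5: crossing the core.* We claim that the two exits of each rerouted commodity can be joined in $F[X]$, from the origin side to the destination side, by pairwise arc-disjoint directed paths. In Case A all exits end at $v$, and there is nothing to prove.

In Case B, let $Z\subseteq\delta(Y_0)$ consist of the last links of these exits. We may assume $Z\neq\emptyset$. Form $F_1$ from $F[X]$ by adding the links of $\delta(Y_0)$, each with a new private node in place of its end in $Y_0$. Let $L$ be the line graph of $F_1$.

Let $S$ be a set of fewer than $\theta$ links of $F_1$. Some row avoids $S\cup\delta(Y_0)$, and by (b) every such row lies in $X$. All these rows lie in the same component of $F[X]-S$. Otherwise the node set of one component would be small and contain a row. Denote this component by $\Gamma_S$.

Consider a separation $(L_1,L_2)$ of order less than $\theta$, and let $S=V(L_1)\cap V(L_2)$. The links of $\Gamma_S$ form a nonempty connected subgraph of $L-S$, so they lie on one side. Put $(L_1,L_2)$ in $\mathcal T$ if they lie in $L_2$.

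For any three members of $\mathcal T$, some row avoids $\delta(Y_0)$ and all three separators, since $p=3\theta+4k\ell$. The links of this row belong to none of the three first members. Thus $\mathcal T$ is a tangle of order $\theta$.

Suppose that some $(L_1,L_2)\in\mathcal T$ has $Z\subseteq V(L_1)$ and a separator $S$ with $|S|<|Z|$. Put $Y=V\setminus V(\Gamma_S)$, so that $Y\supseteq Y_0$. A link of $\delta(Y)\setminus S$ belongs to $\delta(Y_0)$ and is adjacent in $L$ to a link of $\Gamma_S$. It is therefore outside $V(L_1)$, and so outside $Z$. It follows that
$$|\delta(Y)|\le|S|+|\delta(Y_0)|-|Z|<|\delta(Y_0)|.$$
As $Y$ is disjoint from a row, it is small. This contradicts the choice of $Y_0$.

Theorem 3 now gives an array in $F_1$ as in Lemma 2, where the $u_r$ are the private ends of the links in $Z$. Apply Lemma 2 and delete the first and last link of each resulting path. This proves the claim.

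*Step 6: the cost.* A rerouted commodity follows its own path to its first exit and takes that exit. It then crosses the core, takes its second exit backwards, and finishes along its own path. Reduce this walk to a path.

The tails traverse no link of $F[X]$. Together with (3), this shows that every link of a used exit or of $F[X]$ now carries at most one commodity in each direction. These links cost at most $\gamma c(F)$ in total. On every other link, each arc carries a subset of its former load, so the cost does not rise.

Now take the unselected blocks of the web, omitting the last block of their path, and add to each the link that follows it. This gives distinct links of total length at least $(q-2ks-1)\lambda$. Each such link $e$ formerly cost at least $c_e$. By (2) no tail traverses it, so any cost it now has is already included in $\gamma c(F)$. The total cost therefore changes by at most
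$$\gamma c(F)-(q-2ks-1)\lambda,$$
which is negative by (1) and the definition of $q$. This contradicts the optimality of $x^*$. □

## 6. A polynomial algorithm

We fix four more constants, which depend only on $k$ and $\gamma$:
$$N=2kq,\qquad R=6N,\qquad m=2p\,2^{N(R+2)},\qquad h=(2m+1)N(R+k+3).$$
In this section, $\delta(U)$ is the set of links of $G$ with exactly one end in $U$.

### 6.1. Regions

A *flow* is a set $\varphi$ of arcs containing at most one arc of each link. A link is *free* if neither of its arcs is in $\varphi$. The *residual length* of an arc is $\infty$ if the arc is in $\varphi$, zero if its opposite is in $\varphi$, and $c_e$ if its link $e$ is free.

For every flow and every node $v$, fix a shortest-path tree directed towards $v$, by a deterministic polynomial-time rule. Its paths to $v$ are called *canonical*. A final segment of a canonical path is canonical.

To *push* from $u$ to $v$, take the canonical $u$–$v$ path, assumed to have finite length. For each of its arcs, delete the opposite arc from $\varphi$ if it is present, and otherwise add the arc to $\varphi$. This sends one more unit from $u$ to $v$. It raises $c(\varphi)$ by at most the residual length of the path.

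**Definition 4.** A *region* is a set $\{v:\pi(v)\le\tau\}$, where $\tau\ge0$ and $\pi$ is the residual distance from some node, for a flow obtained from the empty flow by fewer than $N$ pushes.

There are at most $Nn^{2N}$ regions. They can be listed in polynomial time without knowing $x^*$.

### 6.2. Confined paths

**Definition 5.** Let $I$ be a subpath of an optimal path. A *$\lambda$-fan* from $I$ consists of $N$ link-disjoint paths, possibly trivial, that start on $I$ and have total length at most $3N\lambda$. Each path has a *target*, which is a $\lambda$-block containing its last node, and the $N$ targets are distinct. The path $I$ is *$\lambda$-confined* if $c(I)\le\lambda$ and it has no $\lambda$-fan.

A *piece* is an assignment that gives one nontrivial directed path to one commodity. We regard the nontrivial subpaths of $P_i$ as pieces of commodity $i$.

**Theorem 5.** *Every $\lambda$-confined path $I$ lies in a region $U$ such that $x^*[U]$ is a disjoint union of at most $h$ pieces, each of which has one arc or is $(\lambda/R)$-confined.*

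**Proof.** Write $\lambda'=\lambda/R$.

*Step 1: the flow.* Fix a node $w$ of $I$. Start with the empty flow and with all $\lambda$-blocks unmarked. Let $\pi$ denote the current residual distance from $w$.

As long as some unmarked $\lambda$-block contains a node $v$ with $\pi(v)\le3\lambda$, do the following. Let $u$ be the last node of $I$ on the canonical $w$–$v$ path. Push from $u$ to $v$, and mark that block.

After $N$ pushes the flow would have length at most $3N\lambda$, and a path decomposition of it would give a $\lambda$-fan from $I$. So the process stops earlier. For the final flow, let $U_\tau=\{v:\pi(v)\le\tau\}$. These sets are regions, and they have the following properties.

(a) *$I$ lies in $U_\lambda$.* Each pushed path meets $I$ only in its first node, so the links of $I$ stay free.

(b) *A free link $e$ belongs to $\delta(U_\tau)$ for a set of values $\tau$ of measure at most $c_e$.* This is because both its arcs have residual length $c_e$.

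(c) *Each $\delta(U_\tau)$ contains fewer than $N$ links that are not free.* No flow arc enters $U_\tau$, since its opposite has length zero. The net outflow of $U_\tau$ is at most the number of pushes.

Let $\mathcal B$ be the set of $\lambda'$-blocks meeting $U_{3\lambda}$. Each of them meets a marked $\lambda$-block of the same commodity. The first nodes of consecutive $\lambda'$-blocks are at least $\lambda'$ apart along their path. Hence a $\lambda$-block meets at most $R+1$ of the $\lambda'$-blocks of its commodity, and
$$|\mathcal B|\le N(R+1). \tag{4}$$

*Step 2: few subpaths are not confined.* Let $J$ be a subpath of an optimal path, lying in $U_{2\lambda}$, with $c(J)\le\lambda'$. We claim that $J$ does not contain $m$ link-disjoint nontrivial subpaths that all fail to be $\lambda'$-confined.

Suppose that it does, and take a $\lambda'$-fan from each. Choose $\tau$ uniformly in $[2\lambda,3\lambda]$. By (b), the probability that a given fan contains a free link of $\delta(U_\tau)$ is at most $3N\lambda'/\lambda=1/2$. Fix $\tau$ so that at least $m/2$ fans contain no such link, and discard the other fans.

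Give each path of a remaining fan a *label*. If the path leaves $U_\tau$, its label is its first link in $\delta(U_\tau)$, which is not free. Otherwise its label is its target, which belongs to $\mathcal B$. The paths of one fan have distinct labels. By (c) and (4), there are at most $N(R+2)$ labels.

Call a path *short* if its length is at most $6\lambda'$. Each fan has at least $N/2=kq$ short paths. By the choice of $m$, there are $p$ fans whose short paths have the same set of labels. In the first of these fans, choose $q$ short paths $Q_1,\dots,Q_q$ whose targets $B_1,\dots,B_q$ belong to one commodity.

For each of the $p$ fans and each $j$, consider the short path with the same label as $Q_j$. If the label is a block, this path ends in $B_j$. If the label is a link, follow the path to an end of that link, and continue along $Q_j$ to $B_j$.

These walks have length at most $12\lambda'$. For a given fan, a link lies on at most two of them, because it lies on at most one path of that fan and at most one $Q_j$. The $p$ subpaths, the blocks $B_j$ and these walks form a web at scale $\lambda'$. This contradicts Theorem 4 and proves the claim.

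Now repeatedly remove from $J$ its shortest nontrivial initial segment that is not $\lambda'$-confined. Each removed segment consists of a trivial or $\lambda'$-confined path followed by one arc. By the claim, fewer than $m$ segments are removed, and what remains is trivial or $\lambda'$-confined. So $J$ splits into at most $2m$ pieces of the required kind.

*Step 3: the region.* By (4), the lengths of the blocks of $\mathcal B$ sum to at most $2N\lambda$. By (b), there is a $\tau\in[\lambda,2\lambda]$ for which these blocks contain at most $2N$ free links of $\delta(U_\tau)$, counted with multiplicity. Put $U=U_\tau$. It contains $I$, by (a).

A link lies in at most $k$ blocks, so by (c) the other links of $\delta(U)$ occur at most $kN$ times. Deleting $\delta(U)$ therefore cuts the blocks of $\mathcal B$ into at most $N(R+k+3)$ subpaths. Each of those inside $U$ splits into at most $2m$ pieces, by Step 2.

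Every remaining element of $x^*[U]$ is the arc of some $P_i$ that follows one of its blocks in $\mathcal B$. There are at most $N(R+1)$ such elements. The total number of pieces is at most $h$. □

### 6.3. The dynamic program

Once $x^*[U]$ has been computed, all its subpaths are available for use in any other region. For this reason the regions need not be nested, and their descriptions do not grow from one scale to the next.

Let $\lambda_j=R^j/2$, and let $j^*$ be the least integer $j\ge0$ with $\lambda_j>c(E)$.

**Algorithm 1.** Set function routing.

*Data:* a normalized instance.

*Output:* an optimal routing, if one of finite cost exists.

1. Let $\mathcal L_0$ be the set of all pieces with one arc.
2. For $j=1,\dots,j^*$:
   - For every region $U$, and every assignment $x$ inside $U$ that is a disjoint union of at most $h$ pieces of $\mathcal L_{j-1}$, file $x$ under the key $(U,b(x))$.
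   - Keep one cheapest assignment for each key. Discard it unless the arcs of each commodity form node-disjoint directed paths.
   - Let $\mathcal L_j$ consist of $\mathcal L_0$ and all pieces contained in the kept assignments.
3. Return a cheapest routing made of $k$ pieces of $\mathcal L_{j^*}$. If there is none of finite cost, report infeasibility.

**Proof of Theorem 2.** If no routing has finite cost, the answer is clearly correct. Otherwise, we show by induction that $\mathcal L_j$ contains every nontrivial $\lambda_j$-confined path.

For $j=0$ there is no such path, since all lengths are at least 1. Let $j\ge1$, let $I$ be nontrivial and $\lambda_j$-confined, and take $U$ from Theorem 5. By induction, $x^*[U]$ is a disjoint union of at most $h$ pieces of $\mathcal L_{j-1}$, so it is filed. By Lemma 1, it is the assignment kept for its key. It is not discarded, and it contains $I$. Hence $I\in\mathcal L_j$.

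At scale $\lambda_{j^*}$, each $P_i$ is a single block. There are then only $k<N$ blocks, so no fan exists and every $P_i$ is confined. Thus all the $P_i$ belong to $\mathcal L_{j^*}$, and Step 3 returns $x^*$.

It remains to bound the running time. The balance of a disjoint union of pieces is determined by their commodities and end nodes. So there are at most $Nn^{2N}(kn^2+1)^h$ keys in each round. Each kept assignment contributes at most $kn^2$ pieces. Hence $|\mathcal L_j|=n^{O(h)}$ for every $j$, and a round takes $n^{O(h^2)}$ operations on numbers of polynomial size. The number of rounds is logarithmic in $c(E)$, and so polynomial in the input size. □

## 7. Concluding remarks

We have shown that UNACND with module limits is polynomially solvable when the number of commodities is fixed and opposite arcs have prices within a fixed factor. More generally, for fixed $k$ and $\gamma$, any monotone rule for sharing links can be handled, as long as the link functions are $\gamma$-admissible. By Proposition 1, the condition on prices cannot simply be dropped unless P = NP, and the degree of the polynomial must depend on $k$ unless FPT = W[1].

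Two questions remain. The first is the true order of this degree, which we have made no attempt to optimize. The second concerns undirected links that may be unable to carry two commodities. Our proof sends two commodities over a link in opposite directions only to make paths cross, in Lemma 2. A version of Theorem 4 without such crossings would extend the algorithm to those networks, and would yield a common generalization of Theorem 2 and the edge-disjoint case of [13].
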